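# Limits of Deterministic Conditions for Identifying Every Totally Positive Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counting condition of Pimentel-Alarcón, Boston and Nowak decides whether $d-r$ canonical projections identify *almost every* $r$-dimensional subspace of $\mathbb R^d$. We show that, for each $r\ge2$, deciding whether they identify *every* totally positive subspace is complete for the universal theory of the reals. Up to a Euclidean factor, the subspaces that are missed can form the positivity set of any integer polynomial. They can also all be doubly exponentially ill-conditioned, and this rate is optimal. The hardness carries over to low-rank matrix completion and to B-splines.

## I. Introduction

Pimentel-Alarcón, Boston and Nowak [1] characterized the families of canonical projections that identify almost every subspace. Their condition also occurs in scene analysis [2] and in the study of maximal minors [3], and it underlies later work on matrix completion [4–6]. These guarantees leave out an exceptional set of measure zero. Its presence is noted in [7], the perturbation bound of [8] degenerates near it, and for $r=2$ its complex version appears as the hypertree divisors of [9].

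Structured signals need not avoid a set of measure zero. It is therefore natural to ask for a condition that covers every subspace in a class. The standard class in general position is that of totally positive subspaces [10, 11]. It contains the spaces spanned by polynomials, exponentials or Gaussian pulses sampled at unknown increasing times.

This paper shows that the theorem of [1] has no comparable version for this class, unless standard complexity classes collapse. The reason is an unconditional construction: the exceptional set of a minimal sampling pattern can encode an arbitrary polynomial inequality.

The closest earlier result is the universality theorem of Mnëv [12] and Shor [13], which encodes arithmetic by von Staudt's constructions. Those constructions impose two collinearities on each new point. The condition of [1] allows only one, on average, in every part of the pattern. We replace exact arithmetic by gadgets whose errors all have the same sign. One-sided gadgets appear in a different setting in [14], and the reduction to a single strict inequality follows an idea of [15].

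### Organization of the paper

Section II gives the model and three theorems, and Section III contains the construction behind them. Section IV treats matrix completion. Section V restates the results for points in the plane and for splines. The remaining proofs are in the appendix.

## II. Model and main results

A *pattern* $\boldsymbol\Omega$ is a binary matrix with $d$ rows. We identify each column with its support $\omega\subset\{1,\dots,d\}$. For a subspace $S$ or a vector $f$, the restrictions to these coordinates are $S_\omega$ and $f_\omega$. As in [1], we assume:

- **A1.** Each column has $r+1$ nonzero entries.
- **A2.** There are $d-r$ columns.

We say that $\boldsymbol\Omega$ *identifies* an $r$-dimensional subspace $S$ if no other $r$-dimensional subspace has the same restriction to every column. By [1, Theorem 1], $\boldsymbol\Omega$ identifies almost every $S$ if and only if

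$$\text{any } k\ge1 \text{ columns together cover at least } k+r \text{ rows.}\tag{1}$$

We call a pattern *admissible* if it satisfies A1, A2 and (1). This can be tested in polynomial time by bipartite matching.

A subspace is *totally positive* if it has a $d\times r$ basis whose $r\times r$ minors are all positive. Let $\mathrm{Gr}_+(r,d)$ be the set of these subspaces, and let $\mathcal E(\boldsymbol\Omega)\subset \mathrm{Gr}_+(r,d)$ consist of those that $\boldsymbol\Omega$ does not identify.

A *Chebyshev system* is a continuous map $u$ from an interval to $\mathbb R^r$ with $\det[u(t_1),\dots,u(t_r)]>0$ whenever $t_1<\dots<t_r$. An example is $u(t)=(1,t,\dots,t^{r-1})$. For sampling times $t_1<\dots<t_d$, the matrix with rows $u(t_j)$ spans a totally positive subspace, which we call a *sample* of $u$.

**Example 1.** Let $d=6$ and $r=2$. The pattern with columns
$$\{1,2,3\},\quad\{1,4,5\},\quad\{2,4,6\},\quad\{3,5,6\}$$
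is admissible. Yet it fails on linear functions sampled at equally spaced times, because
$$\mathrm{span}\{\mathbf 1,(1,2,3,4,5,6)\}\quad\text{and}\quad \mathrm{span}\{\mathbf 1,(1,2,3,7,9,12)\}$$
have the same four projections.

For $r=1$ an admissible pattern is a spanning tree on the rows, and $\mathcal E(\boldsymbol\Omega)$ is empty. Our main result describes what can happen in every higher dimension. The *size* of an integer polynomial $F=\sum_\alpha c_\alpha x^\alpha$ in $n\ge1$ variables is $|F|=n+\sum_\alpha|c_\alpha|(1+|\alpha|)$.

> **Theorem 1.** Let $r\ge2$ and $F\in\mathbb Z[x_1,\dots,x_n]$. There is an admissible pattern $\boldsymbol\Omega$ with $d=r+O(|F|)$ rows, computable in time polynomial in $r+|F|$, such that $\mathcal E(\boldsymbol\Omega)$ is homeomorphic to
> $$\{x\in(0,1)^n: F(x)>0\}\times\mathbb R^{\,r(d-r)-n-1}.$$

In words, the pattern identifies every totally positive subspace exactly when $F\le0$ on the cube. Otherwise its failures reproduce the set where $F>0$.

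**Corollary 1.** *For each $r\ge2$, every finite simplicial complex is homotopy equivalent to $\mathcal E(\boldsymbol\Omega)$ for some admissible $\boldsymbol\Omega$.*

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP. The complementary problems form $\forall\mathbb R$.

**Theorem 2.** *Fix $r\ge2$, and let the input be an admissible pattern.*

*(a) Deciding whether it identifies every totally positive subspace is $\forall\mathbb R$-complete.*

*(b) For any fixed Chebyshev system, deciding whether it identifies every sample of that system is $\forall\mathbb R$-hard.*

*(c) For an absolute constant $C$, it is NP-hard to distinguish patterns with $\mathcal E(\boldsymbol\Omega)=\emptyset$ from patterns that fail on a sample of $(1,t,\dots,t^{r-1})$ whose largest time gap is at most $d^C$ times its smallest.*

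A failure of (1) is certified by a set of columns. By (a), failure on a totally positive subspace has no efficiently checkable certificates unless $\mathrm{NP}=\exists\mathbb R$. Success has none unless $\mathrm{NP}=\mathrm{coNP}$. By (c), hardness persists for well-spaced sampling times.

The next theorem determines how well hidden the failures can be. Let $\kappa(S)$ be the ratio of the largest to the smallest $r\times r$ minor of a positive basis of $S$. Define
$$\kappa^\star(r,d)=\max_{\boldsymbol\Omega}\ \inf_{S\in\mathcal E(\boldsymbol\Omega)}\kappa(S),$$
where the maximum is over admissible patterns with $\mathcal E(\boldsymbol\Omega)\neq\emptyset$.

**Theorem 3.** *For fixed $r\ge2$ and $d\to\infty$, $\ \kappa^\star(r,d)=2^{2^{\Theta(d)}}$.*

## III. Proof of Theorem 1

We first turn identifiability into a linear problem. Let
$$K(S,\boldsymbol\Omega)=\{f\in\mathbb R^d: f_\omega\in S_\omega\text{ for every column }\omega\}\supset S .$$

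**Lemma 1.** *Assume A1 and A2, and let $S$ be totally positive. Then $\boldsymbol\Omega$ identifies $S$ if and only if $K(S,\boldsymbol\Omega)=S$. In that case $\boldsymbol\Omega$ is admissible.*

*Proof.* This is the kernel argument of [1]. Every subspace with the projections of $S$ lies in $K$, so $K=S$ is sufficient. Conversely, let $f\in K\setminus S$, and add $\varepsilon f$ to one vector in a basis of $S$. For small $\varepsilon\ne0$ this gives a different subspace of $K$. Its projections still have dimension $r$, so they equal those of $S$.

Each $S_\omega$ is a hyperplane. If $K=S$, the $d-r$ normals of these hyperplanes, padded with zeros, are linearly independent. If $k$ columns cover $m$ rows, their normals are orthogonal to the $r$-dimensional restriction of $S$ to those rows. Hence $k\le m-r$. ∎

The next lemma reduces the theorem to $r=2$. For $S\in\mathrm{Gr}_+(r,d)$ put $S'=\{v\in\mathbb R^{d-1}:(v,0)\in S\}$.

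**Lemma 2.** *Let $2\le r<d$. There is a homeomorphism*
$$\mathrm{Gr}_+(r,d)\to\mathrm{Gr}_+(r-1,d-1)\times\mathbb R^{d-r}$$
*whose first component is $S\mapsto S'$. Moreover, suppose $\boldsymbol\Omega$ satisfies A1 and A2 and is obtained by appending a row of ones to $\boldsymbol\Omega'$. Then $\boldsymbol\Omega$ identifies $S$ if and only if $\boldsymbol\Omega'$ identifies $S'$.*

*Proof.* The subspace $S$ has a unique basis that restricts to the identity on rows $1,\dots,r-1,d$. All its maximal minors are positive, and it has the form
$$\begin{bmatrix}U'&g\\0&1\end{bmatrix},$$
where $U'$ spans $S'$. The maximal minors that use the last row are those of $U'$. The others are those of $[U'\ g]$.

Fekete's lemma [10, Lemma 2.1] states that, if all maximal minors of $U'$ are positive, then all maximal minors of $[U'\ g]$ are positive as soon as those on consecutive rows are. There are $d-r$ consecutive minors. They are linear functions of the free entries $g_r,\dots,g_{d-1}$, given by a triangular matrix with positive diagonal. Their logarithms give the second component of the homeomorphism.

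For the last claim, subtract an element of $S$ to make the last entry of a given vector zero. Then $(f,0)\in K(S,\boldsymbol\Omega)$ if and only if $f\in K(S',\boldsymbol\Omega')$. Lemma 1 finishes the proof. ∎

Our gadgets cannot subtract, so we first rewrite $F$. A *positive program* of length $L$ is a sequence $v_0=1,v_1,\dots,v_L$ in which each $v_k$, $k\ge1$, equals
$$x_iv_j,\qquad(1-x_i)v_j,\qquad\text{or}\qquad v_j+v_{j'}$$
for some $j,j'<k$. Its output is the polynomial $P=v_L$.

**Lemma 3.** *Given $F$, one can construct in polynomial time a positive program of length $O(|F|)$ with output*
$$P=1-x_1^T(1-x_1)F$$
*for some $T\ge1$. In particular, $P<1$ and $F>0$ are equivalent on $(0,1)^n$.*

*Proof.* Write $F=\sum_{k=1}^Tw_k-\sum_{k=1}^{T'}w'_k$, where all terms are monomials with coefficient one. By adding and subtracting $x_1$ we may assume $T,T'\ge1$.

For a nonconstant monomial $w$, we can compute $1-w$ in $O(\deg w)$ steps by iterating
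$$1-x_iw=(1-x_i)+x_i(1-w).$$
Terms equal to zero are omitted. Therefore
$$T-F=\sum_k(1-w_k)+\sum_kw'_k$$
takes $O(|F|)$ steps. The same identity gives all of $1-x_1,\dots,1-x_1^T$ in $O(T)$ steps.

The polynomials $E_k=1-kx_1^k(1-x_1)$ satisfy $E_0=1$ and
$$E_k=x_1E_{k-1}+(1-x_1)(1-x_1^k).$$
So $E_T$ takes $O(T)$ more steps, and so does $P=E_T+x_1^T(1-x_1)(T-F)$. ∎

Now let $r=2$. The basis in Lemma 2 has rows $\lambda_j(1,z_j)$ for $j<d$, and last row $(0,1)$. Here $\lambda_1=1$, all $\lambda_j>0$, and $z_1<\dots<z_{d-1}$. We call the $z_j$ *nodes* and consider them up to translation, which does not change $S$. The $\lambda_j$ and the nodes parametrize $\mathrm{Gr}_+(2,d)$.

Rescaling coordinates does not affect identifiability, so we may take $\lambda_j=1$ when testing it. We name each row after its node and call the last row $\infty$. Then $S$ consists of the vectors with $f(z)=\gamma+\delta z$ and $f(\infty)=\delta$. On a vector with $f(\infty)=0$, the columns act as follows:

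- A column $\{z,z',\infty\}$ imposes $f(z)=f(z')$.
- A column of three finite nodes makes the three points $(z,f(z))$ collinear.

Given a positive program with output $P$, we build a pattern $\boldsymbol\Omega_P$. Its rows are *anchors* $b_0<\dots<b_h$, a *seed* $s$, the row $\infty$, and some *satellites*. Any $h\ge2n+1$ works, and we take $h=2n+1$ unless stated otherwise. The anchors carry the variables
$$x_i=\frac{b_{2i-1}-b_{2i-2}}{b_{2i}-b_{2i-2}}\in(0,1),\qquad i=1,\dots,n.\tag{2}$$

Each satellite is assigned to one side of an anchor, its *home*. We write $b^-$ and $b^+$ for the groups of satellites to the left and to the right of $b$. The rows are ordered
$$b_0^-,\ b_0,\ b_0^+,\ \ b_1^-,\ b_1,\ b_1^+,\ \dots,\ b_h^-,\ b_h,\ s,\ \infty,\tag{3}$$
with an arbitrary fixed order inside each group. The *offset* of a satellite is its distance from home.

Each value $v_k$ of the program receives an output row $o_k$, starting with $o_0=s$. Every step below uses new satellites.

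**Anchors.** Add the columns $\{b_0,b_j,\infty\}$ for $j=1,\dots,h$.

**Products.** Let $(a,b,c)=(b_{2i-2},b_{2i-1},b_{2i})$.

- For $v_k=x_iv_j$, create $p\in c^-$ and $o_k\in b^+$. Add the columns $\{o_j,p,\infty\}$ and $\{a,p,o_k\}$.
- For $v_k=(1-x_i)v_j$, create $p\in a^+$ and $o_k\in b^-$. Add the columns $\{o_j,p,\infty\}$ and $\{c,p,o_k\}$.

**Sums.** Let $(a,b,c)=(b_0,b_1,b_2)$. For $v_k=v_j+v_{j'}$, create
$$y\in a^-,\qquad p,w\in b^-,\qquad p',o_k\in b^+,\qquad y'\in c^+ .$$
Add the six columns
$$\{o_j,p,\infty\},\ \{o_{j'},p',\infty\},\ \{a,p,y'\},\ \{c,p',y\},\ \{y,y',w\},\ \{a,w,o_k\}.$$

**Closing.** Create $q\in b_h^-$. Add the column $\{o_L,q,\infty\}$ and the *closing column* $\{b_0,q,s\}$.

Starting from the rows $b_0,s,\infty$, every column except the closing one introduces exactly one new row. Hence there are $d-2$ columns, and A1 and A2 hold.

**Lemma 4.** *There is a rational function $G$ of the anchors and offsets, not involving $s$, with the following properties.*

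*(i) The pattern $\boldsymbol\Omega_P$ fails to identify $S$ if and only if $(s-b_0)\,G=b_h-b_0$.*

*(ii) As long as the offsets are nonnegative and no satellite reaches another anchor, $G$ is continuous, positive, and nondecreasing in each offset.*

*(iii) When all offsets are zero, $G=P(x)$.*

*Proof.* Modulo $S$, every vector has a unique representative $f$ with $f(b_0)=f(\infty)=0$. The anchor columns force $f$ to vanish at all anchors.

The two kinds of product give, respectively,
$$f(o_k)=\frac{o_k-a}{p-a}\,f(o_j)\qquad\text{and}\qquad f(o_k)=\frac{c-o_k}{c-p}\,f(o_j).\tag{4}$$
Both coefficients are positive and increase with each offset. At zero offsets they equal $x_i$ and $1-x_i$.

In a sum, the columns give
$$f(y')=\frac{y'-a}{p-a}f(o_j),\qquad f(y)=\frac{c-y}{c-p'}f(o_{j'}),$$
$$f(w)=\frac{(w-y)f(y')+(y'-w)f(y)}{y'-y},\qquad f(o_k)=\frac{o_k-a}{w-a}f(w).$$
Thus $f(o_k)=\alpha f(o_j)+\alpha'f(o_{j'})$, where
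$$\alpha=\frac{(o_k-a)(y'-a)(w-y)}{(p-a)(y'-y)(w-a)},\qquad
\alpha'=\frac{(o_k-a)(c-y)(y'-w)}{(c-p')(y'-y)(w-a)}.\tag{5}$$

We have $y\le a$ and $y'\ge c$, while $p,w\in(a,b]$ and $p',o_k\in[b,c)$. So every factor in (5) is positive. At zero offsets, $\alpha=\alpha'=1$. Monotonicity in the offsets of $o_k$, $p$ and $p'$ is clear. For the other three satellites, the part of each coefficient that changes is shown below.

| Motion | In $\alpha$ | In $\alpha'$ |
|---|---|---|
| $y$ decreases | $1-\frac{y'-w}{y'-y}$ | $1-\frac{y'-c}{y'-y}$ |
| $y'$ increases | $1-\frac{a-y}{y'-y}$ | $1-\frac{w-y}{y'-y}$ |
| $w$ decreases | $1+\frac{a-y}{w-a}$ | $\frac{y'-w}{w-a}$ |

Each entry is nondecreasing under the indicated motion.

For every value of $f(s)$, the columns other than the closing one therefore have exactly one solution. It satisfies $f(q)=Rf(s)$, where $R$ is obtained by running the program with the coefficients (4) and (5). By induction on the steps, $R$ satisfies (ii) and (iii). It does not involve the node $s$, because these columns use the seed only together with $\infty$.

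The closing column requires $(s-b_0)f(q)=(q-b_0)f(s)$. A nonzero solution exists exactly when $(s-b_0)R=q-b_0$. By Lemma 1, the function
$$G=R\,\frac{b_h-b_0}{q-b_0}$$
has all three properties. ∎

**Lemma 5.** *The pattern $\boldsymbol\Omega_P$ is admissible, and $\mathcal E(\boldsymbol\Omega_P)$ is homeomorphic to $\{x\in(0,1)^n:P(x)<1\}\times\mathbb R^{2(d-2)-n-1}$.*

*Proof.* Normalize $b_0=0$, and fix all nodes except $s$. By Lemma 4, at most one value of $s$ gives a failure. Any other value gives an identified subspace, so the pattern is admissible by Lemma 1.

The failing value is $s=b_h/G$. It respects the order (3) if and only if $G<1$. Hence $\mathcal E(\boldsymbol\Omega_P)\cong\mathcal U\times\mathbb R^{d-2}$. Here the second factor records the $\lambda_j$, and $\mathcal U$ is the open set of anchors and offsets that respect (3) and satisfy $G<1$.

Let $M$ be the number of satellites. Write the vector of offsets as $t\theta$, where $t>0$ and the entries of $\theta$ sum to one. The orders inside the groups confine $\theta$ to a nonempty relatively open convex set $\Theta\cong\mathbb R^{M-1}$. The other order conditions say that satellites stay clear of the neighboring anchors and their groups. These conditions hold for small $t$ and are preserved when $t$ decreases.

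Fix $\xi=(b_1,\dots,b_h,\theta)$. By Lemma 4(ii), the values of $t$ with $(\xi,t)\in\mathcal U$ form an interval $(0,\tau(\xi))$, where $0\le\tau(\xi)\le\infty$. By Lemma 4(ii) and (iii), this interval is nonempty exactly when $P(x)<1$. By (2), the set of such $\xi$ is
$$\mathcal W\cong\{x\in(0,1)^n:P(x)<1\}\times\mathbb R^{h-n}\times\Theta .$$

It remains to straighten the intervals. Let $Z=(\mathcal W\times(0,\infty))\setminus\mathcal U$, and define on $\mathcal U$ the continuous function
$$\psi(\xi,t)=t\left(1+\frac1{\operatorname{dist}((\xi,t),Z)}\right),$$
where the fraction is zero if $Z$ is empty. Increasing $t$ maps $Z$ into itself, so the distance is nonincreasing in $t$. Therefore $\psi(\xi,\cdot)$ increases strictly, tends to $0$ as $t\to0$, and tends to $\infty$ as $t\to\tau(\xi)$.

Thus $(\xi,t)\mapsto(\xi,\psi)$ is a continuous bijection from $\mathcal U$ onto $\mathcal W\times(0,\infty)$. It is a homeomorphism by invariance of domain. Since $d=h+M+3$, the Euclidean factors have total dimension $2(d-2)-n-1$. ∎

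The theorem now follows by combining the lemmas.

*Proof (Theorem 1).* Take $P$ from Lemma 3, and append $r-2$ rows of ones to $\boldsymbol\Omega_P$. The resulting pattern has at most $r+2n+6L+3$ rows. Each appended row raises both $r$ and the number of covered rows by one, so (1) is preserved. Lemma 5 and $r-2$ applications of Lemma 2 give the homeomorphism. ∎

## IV. Implications for low-rank matrix completion

Repeat each column of an admissible pattern $r$ times, and call the result a *repeated pattern*. It has $N=r(d-r)$ columns and $r(d+N-r)$ nonzero entries. This is exactly the number of degrees of freedom of a $d\times N$ matrix of rank $r$. By [1, Corollary 2], almost every such matrix is uniquely recovered from these entries.

### Completing every totally positive matrix

Call a rank-$r$ matrix *totally positive* if all its minors of order at most $r$ are positive.

**Corollary 2.** *Fix $r\ge2$. It is $\forall\mathbb R$-complete to decide whether every totally positive rank-$r$ matrix is uniquely recovered from its entries on a given repeated pattern.*

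### Remarks

The validation test of [1, Corollary 3] checks a candidate subspace against held-out columns observed on an admissible pattern $\boldsymbol\Omega$. If the true subspace lies in $\mathcal E(\boldsymbol\Omega)$, some incorrect candidates pass this test whatever the held-out columns are. By Theorem 2, ruling this out from the pattern alone is $\forall\mathbb R$-complete.

The hard patterns are one sample away from trivial ones. Replace $q$ by $\infty$ in the closing column. This forces $f(s)=0$, and zeros then propagate through all the other rows. The modified pattern identifies every subspace whose maximal minors are all nonzero.

## V. Graphical interpretation of the problem

For the system $(1,t)$, a vector in $K(S,\boldsymbol\Omega)$ is a drawing of $d$ points $(t_j,f_j)$, ordered from left to right, in which every column is a collinear triple. The vector lies in $S$ when all the points are on one line.

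With at most $d-3$ prescribed triples, a dimension count always gives a drawing that is not contained in a line. Theorem 2(b) shows that the situation changes at the first opportunity:

> *With $d-2$ prescribed triples, deciding whether such a drawing exists is $\exists\mathbb R$-complete, even under condition (1).*

There is a second picture in every dimension. Associate with each column $\omega$ the B-spline of degree $r-1$ with knots $\{t_j:j\in\omega\}$. Independence of B-splines with individually chosen knots is a basic question for T-splines [16]. It is hard already in one variable.

**Corollary 3.** *Fix a degree of at least one. Given a list of B-splines, each specified by the indices of its knots, it is $\forall\mathbb R$-complete to decide whether they are linearly independent for all $t_1<\dots<t_d$.*

Sometimes the order of the points settles the question through signs alone.

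**Example 2.** Permuting the rows in Example 1 gives the columns
$$\{1,3,5\},\quad\{1,4,6\},\quad\{2,3,6\},\quad\{2,4,5\}.$$
Normalize $f_1=f_3=f_5=0$. Then $f_6$ is a positive multiple of $f_4$, $f_2$ is a negative multiple of $f_6$, and $f_4$ is a positive multiple of $f_2$. Hence $f=0$, and $\mathcal E(\boldsymbol\Omega)$ is empty.

Our last result limits arguments of this kind without any complexity assumption. Let $r=2$, and let $\Delta_{ij}$ be the minors of a positive basis of $S$. The normal belonging to a column $\{i<j<k\}$ has entries $\Delta_{jk},-\Delta_{ik},\Delta_{ij}$. Form the $d\times(d-2)$ matrix of normals, delete any two rows, and let $D$ be the determinant. By Lemma 1, $D$ vanishes exactly on $\mathcal E(\boldsymbol\Omega)$.

**Corollary 4.** *For $r=2$, some admissible pattern identifies every totally positive subspace although $|D|$ is not a ratio of polynomials in the $\Delta_{ij}$ with nonnegative coefficients.*

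## VI. Conclusions

The words "almost every" in the theorem of [1] are essential to its combinatorial form. For $r=1$ they can be replaced by "every totally positive". For each $r\ge2$, that replacement turns a matching problem into one that is complete for the universal theory of the reals. This happens with the minimum number of projections, and the smallest condition number of a missed subspace can be $2^{2^{\Theta(d)}}$.

## Appendix

### A quartic that forces a small number

The following lemma is a version of the approximate repeated squaring used in [15]. For $m\ge1$, let
$$\Gamma_m(y_0,\dots,y_m)=y_m^2-(8y_0-1)^2-64\sum_{k=1}^m(y_k-y_{k-1}^2)^2 .$$
Its size is $O(m)$.

**Lemma 6.** *The polynomial $\Gamma_m$ is positive somewhere in $(0,1)^{m+1}$. At every such point, $y_m\le2^{-2^m}$.*

*Proof.* Put $\tau_k=8^{-2^k}$. Then $\Gamma_m(\tau_0,\dots,\tau_m)=\tau_m^2>0$.

Suppose $\Gamma_m(y)>0$, and put $\delta=y_m/8<1/8$. Then $|y_0-\tau_0|<\delta$ and $|y_k-y_{k-1}^2|<\delta$ for $k\ge1$. We get $y_k\le\tau_k+2\delta$ by induction, since
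$$(\tau_{k-1}+2\delta)^2+\delta=\tau_k+\delta(4\tau_{k-1}+4\delta+1)\le\tau_k+2\delta .$$
For $k=m$ this gives $y_m\le\frac43\tau_m\le2^{-2^m}$. ∎

### Proof of Theorem 2

**(a)** By Lemma 1 and rescaling, $\mathcal E(\boldsymbol\Omega)$ is nonempty if and only if some $U\in\mathbb R^{d\times r}$ and $f\in\mathbb R^d$ satisfy
$$\begin{gathered}\det U_I\ge1\ \text{ for all }|I|=r,\qquad \det[U\ f]_\omega=0\ \text{ for all columns }\omega,\\ f_1=\dots=f_r=0,\qquad\|f\|^2=1.\end{gathered}\tag{6}$$
For fixed $r$ this system has polynomial size. So the problem lies in $\forall\mathbb R$.

For hardness we use the following problem, which is $\exists\mathbb R$-complete [14]. Given equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$, decide whether they have a solution with all variables in $[1/2,2]$.

For each variable $y$, add a variable $\tilde y$ and the equation $(2y-1)(2-y)=\tilde y^2$. This enforces the range, and all real solutions now have coordinates in $(-3,3)$. Replace each variable by $6x_i-3$, and let $\varphi$ be the sum of the squared residuals. Then $\varphi$ is a nonnegative integer polynomial of degree at most four and of polynomial size, in $\nu\ge2$ variables. It has a zero exactly when the instance is solvable, and all its zeros lie in $(0,1)^\nu$.

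Let $H\ge6\nu$ bound the absolute values of the coefficients of $\varphi$. By [17, Theorem 1.1], the minimum of such a polynomial on $[0,1]^\nu$ is either zero or at least $(16H4^\nu)^{-\nu8^\nu}$. Choose a polynomially bounded $m$ for which $2^{-2^m}$ is below this number, and set
$$F(x,y)=\Gamma_m(y)-\varphi(x).$$

If $\varphi$ has a zero, then $F$ is positive somewhere on the open cube by Lemma 6. Conversely, $F>0$ implies $\Gamma_m>0$, and so
$$\varphi<\Gamma_m\le y_m^2\le2^{-2^m}.$$
This forces $\varphi$ to have a zero. Theorem 1 completes the reduction.

**(b)** Let $\boldsymbol\Omega$ be obtained by appending $r-2$ rows of ones to a pattern $\boldsymbol\Omega_P$ with $d_0$ rows. It is enough to show that, if $\mathcal E(\boldsymbol\Omega)$ is nonempty, it contains a sample of the given system $u$.

Fix $r-1$ interior times $t_{d_0}<\dots<t_d$. The linear combinations of the components of $u$ that vanish at $t_{d_0+1},\dots,t_d$ form a two-dimensional space. It has a basis $g_1,g_2$ with
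$$g_1(t)=\det[u(t),u(t_{d_0}),\dots,u(t_d)],\qquad g_2(t_{d_0})=1 .$$
For $t<t_{d_0}$ we have $g_1(t)>0$. The ratio $g_2/g_1$ is continuous there, and tends to $+\infty$ as $t\uparrow t_{d_0}$.

Take nodes at which $\boldsymbol\Omega_P$ fails, and translate them far to the right. By the intermediate value theorem, they are the values of $g_2/g_1$ at some times $t_1<\dots<t_{d_0-1}$ before $t_{d_0}$. Applying $S\mapsto S'$ to the resulting sample $r-2$ times gives a two-dimensional subspace with these nodes. By Lemma 2, the sample is not identified.

**(c)** Take a 3-CNF formula with $n$ variables and $\ell\ge1$ clauses, each on three distinct variables. Let $P(x)$ be the expected number of violated clauses when the variables are independently true with probabilities $x_i$. This is a sum of $\ell$ products of three factors $x_i$ or $1-x_i$. It therefore has a positive program of length $L\le4\ell$. Use $\boldsymbol\Omega_P$ with $r-2$ rows of ones appended.

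If the formula is unsatisfiable, then $P\ge1$ on the cube. By Lemmas 5 and 2, every totally positive subspace is identified.

If it is satisfiable, put $\varepsilon=1/(4\ell)$. Choose $x_i\in\{\varepsilon,1-\varepsilon\}$ according to a satisfying assignment, so that $\varepsilon^3\le P(x)\le1/4$. Place the anchors at
$$b_{2i}=i,\qquad b_{2i-1}=i-1+x_i,\qquad b_h=n+1 .$$
In each group use the offsets $\eta,2\eta,\dots$, where $\eta=\varepsilon/(4d(6L+1))$. This respects (3), with all gaps at least $\eta$.

Each coefficient in (4) and (5) involves at most six differences of nodes, and the closing factor of $G$ involves one more that varies. At zero offsets each difference is at least $\varepsilon$, and the offsets change it by at most $2d\eta$. Hence
$$\varepsilon^3\le G\le\Big(1-\frac{2d\eta}{\varepsilon}\Big)^{-(6L+1)}P(x)\le2P(x)\le\frac12 .$$
Failure thus occurs at $s=b_h/G\in[2b_h,b_h/\varepsilon^3]$. All nodes lie in $(-1,d^{O(1)})$ and are at least $d^{-O(1)}$ apart.

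Finally, sample at the times $-1/(z+2)$, where $z$ runs over the finite nodes, followed by $0,1,\dots,r-2$. All time gaps lie between $d^{-O(1)}$ and $1$, with absolute constants. The polynomials of degree less than $r$ that vanish at $1,\dots,r-2$ are spanned by
$$g_2(t)=\prod_{k=1}^{r-2}(1-t/k),\qquad g_1(t)=-t\,g_2(t).$$
Their ratio $g_2/g_1$ takes the values $z+2$. As in (b), this sample is not identified. ∎

### Proof of Theorem 3

For the lower bound, apply the construction to $\Gamma_m$. For all large $d$ we can take $m\ge c_0d$, with a constant $c_0>0$, and increase $h$ to obtain exactly $d$ rows. The exceptional set is nonempty by Lemma 6.

Let $S$ belong to it. By the proof of Lemma 5, its variables (2) satisfy $\Gamma_m>0$. So one of them, say $x_i$, is at most $2^{-2^m}$. Let $a,b,c$ be the anchors of $x_i$. Write $\Delta(z,z')$ for the minor of $S$ on the rows $z,z'$ together with the last $r-2$ rows. Then
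$$x_i=\frac{\Delta(a,b)\,\Delta(c,\infty)}{\Delta(a,c)\,\Delta(b,\infty)}\ge\kappa(S)^{-2}.$$
Thus $\kappa(S)\ge2^{2^{m-1}}$.

For the upper bound we use the following result of [18]. Consider $\sigma$ equations and weak inequalities in $\nu$ variables, of degree at most $\delta\ge2$, with integer coefficients of at most $\beta$ bits. If they have a real solution, they have one of norm at most $2^{(\beta+\log \sigma)\delta^{O(\nu)}}$.

For fixed $r$, system (6) has $O(d)$ variables, bounded degree and coefficients, and polynomially many constraints. If it is solvable, it has a solution of norm $2^{2^{O(d)}}$. The maximal minors of that $U$ lie between $1$ and $2^{2^{O(d)}}$, which bounds $\kappa$. ∎

### Proof of Corollary 1

Given a complex on the vertices $1,\dots,n$, let
$$\varphi(x)=\Big(\sum_ix_i-1\Big)^2+\sum_{I\text{ not a face}}\ \prod_{i\in I}x_i .$$
On $[0,1]^n$ this function is nonnegative, and its zero set is the complex. For a nonnegative polynomial on a compact semialgebraic set, $\{\varphi<\varepsilon\}$ is homotopy equivalent to $\{\varphi=0\}$ for all small $\varepsilon>0$ [19].

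Take $\varepsilon=1/B$ with $B$ a large integer. The set $\{\varphi<1/B\}$ is relatively open in the closed cube. It is therefore a manifold with boundary, and is homotopy equivalent to its part in the open cube. Apply Theorem 1 to $F=1-B\varphi$. ∎

### Proof of Corollary 2

For fixed $r$, the existence of a totally positive matrix with a second completion is an existential formula of polynomial size. For hardness, let $\boldsymbol\Omega$ be a pattern from the proof of Theorem 2(a). We show that its repeated pattern recovers every totally positive matrix if and only if $\mathcal E(\boldsymbol\Omega)=\emptyset$.

($\Leftarrow$) The column space $S$ of a totally positive matrix is totally positive, and the $r$ columns observed on $\omega$ span $S_\omega$. The column space of any completion of rank at most $r$ therefore has the same projections as $S$. Hence it equals $S$. Each column is then determined by any $r$ of its entries.

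($\Rightarrow$) Suppose $\mathcal E(\boldsymbol\Omega)\ne\emptyset$. By the proof of Theorem 2(b), it contains a sample $S$ of $(1,t,\dots,t^{r-1})$. We may translate the times to be positive. Let
$$X_{ji}=\sum_{k=0}^{r-1}t_j^k\,i^k .$$
Vandermonde matrices with positive increasing nodes have all minors positive [10]. By the Cauchy–Binet formula, $X$ is totally positive, with column space $S$.

Take $\tilde S\ne S$ with the same projections. Replace each column of $X$ by the vector of $\tilde S$ that has the same observed entries. This is a second completion. ∎

### Proof of Corollary 3

Let $S$ be the sample of $(1,t,\dots,t^{r-1})$ at the knots. The divided difference on the knots in $\omega$ annihilates $S$, so its coefficient vector is a normal of $S_\omega$. With the usual normalization of the B-spline $B_\omega$, the divided difference of a smooth function $g$ equals $\frac1{r!}\int B_\omega\,g^{(r)}$ [20].

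Every vector in $\mathbb R^d$ is a vector of values of a smooth function, and every smooth function is an $r$th derivative. Hence the B-splines and the normals satisfy the same linear relations.

For an admissible pattern, the B-splines are thus independent exactly when $S$ is identified. Hardness follows from Theorem 2(b). Membership in $\forall\mathbb R$ holds because dependence of the normals is an existential polynomial condition on the knots. ∎

### Proof of Corollary 4

Use the construction with $F=-(2x_1-1)^2$, so that $\mathcal E(\boldsymbol\Omega_P)=\emptyset$. The normals then span $S^\perp$. Complementary minors of $S$ and $S^\perp$ are proportional up to sign, so changing the two deleted rows multiplies $|D|$ by a ratio of minors. We may therefore delete $b_0$ and $\infty$.

Set all $\lambda_j=1$. Each minor is now either $1$ or a sum of gaps between consecutive nodes. Eliminate the rows in the order used in Lemma 4. Every pivot is a minor up to sign, so $|D|$ is a product of minors times
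$$\rho=G\,\frac{s-b_0}{b_h-b_0}-1>0 .$$
If the corollary failed for this pattern, $\rho$ would be a ratio of nonzero polynomials in the gaps with nonnegative coefficients.

Regard each anchor as its own home, and $b_h$ as the home of $s$. Multiply every gap between rows with the same home by $\varepsilon$, and let $\varepsilon\to0$. Compare the lowest powers of $\varepsilon$ in the numerator and the denominator. For positive gaps, the limit of such a ratio is identically zero, identically infinite, or everywhere positive.

By Lemmas 3 and 4, however, the limit of $\rho$ is
$$P(x)-1=x_1^T(1-x_1)(2x_1-1)^2,$$
which vanishes at $x_1=1/2$ and nowhere else in $(0,1)$. This is a contradiction. ∎
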